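# Anonymity and strategy-proofness when the single-dipped agents cannot be identified

Claude

*Autonomous unpublished manuscript*

**Abstract.** A public facility must be located in a compact subset of the line. Each of $n$ agents has strict single-peaked or single-dipped preferences, and the planner knows only that the set of single-dipped agents belongs to a given family. For every such family we characterize the strategy-proof rules. They are median rules with suitably spaced fixed locations, or votes in a committee whose members are known to share a type. If it is known only that exactly $k\ge1$, or at most $k$, agents are single-dipped, the anonymous strategy-proof rules are sequences of quota votes with quotas at least $k$ apart, so they have at most $\lceil n/k\rceil+1$ outcomes. On $[0,1]$, with at most $k$ such agents and welfare measured by distance, the smallest worst-case loss of average utility under a deterministic strategy-proof rule is $\sqrt{k/(2\pi n)}+O(k/n)$, against at most $k/n$ when types are public. Finally, for finitely many alternatives and a family closed under subsets, every unanimous strategy-proof random rule is a lottery over deterministic ones.

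*JEL-Numbers:* D70, D71, D82.

## Introduction

A town is about to build a dog park. Most residents would like it nearby, but a survey shows that a few want it far away. The survey does not say who they are. Can the town choose a site by a procedure that gives nobody a reason to lie (*strategy-proofness*) and treats all ballots alike (*anonymity*)?

With unrestricted preferences, a strategy-proof rule with three or more outcomes is dictatorial (Gibbard, 1973; Satterthwaite, 1975). If everyone has single-peaked preferences, the generalized median rules are strategy-proof and can reach every location (Moulin, 1980; Barberà and Jackson, 1994). If everyone has single-dipped preferences, at most two locations can be reached (Barberà et al., 2012; Manjunath, 2014).

When both types are present, the answer depends on what the planner knows. If any agent may be of either type, dictatorship returns (Berga and Serizawa, 2000; Achuthankutty and Roy, 2018). If every type is public, there is a large family of strategy-proof rules, characterized by Alcalde-Unzu et al. (2024). That domain is not closed under permutations of the agents, so Gallo (2024) replaces anonymity by *type-anonymity* and obtains medians followed by double-quota votes. Other work restricts preferences instead: Alcalde-Unzu and Vorsatz (2018) make the peaks and dips public, and Feigenbaum and Sethuraman (2015) study approximation with distance-based utilities. Single-peaked electorates with a few arbitrary "mavericks" appear in Faliszewski et al. (2014), who study the complexity of manipulating given rules.

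We ask what happens if anonymity is kept and the domain is closed under permutations. The planner then knows how many agents are single-dipped, but not which ones. More generally, we let her know only that the set of single-dipped agents belongs to a family $\mathcal D$. Public types and wholly private types are the two extreme cases.

Theorem 1 characterizes the strategy-proof rules for every $\mathcal D$. Suppose that every agent may be single-dipped and that no two are known to share a type. Then a non-dictatorial strategy-proof rule with $m\ge2$ given outcomes exists if and only if society cannot be covered by $m-2$ members of $\mathcal D$ (Corollary 1).

Theorem 2 characterizes the anonymous strategy-proof rules when the number of single-dipped agents is known or bounded. One unidentified single-dipped agent is enough to reduce a continuum of possible outcomes to at most $n+1$. Theorem 3 gives the resulting welfare loss on the unit interval, with its exact leading constant. Theorem 4 shows, for finitely many alternatives and $\mathcal D$ closed under subsets, that unanimous random rules offer nothing beyond lotteries over the deterministic ones.

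Section 1 presents the model and Section 2 the background. Section 3 states the general characterization, Section 4 treats anonymity and welfare, and Section 5 treats random rules. Theorem 1 is proved in Section 6, and Section 7 concludes.

## 1 The basic model and definitions

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. The set of alternatives $X\subset\mathbb R$ is compact and has at least three elements. A preference $R_i$ is a linear order on $X$, with strict part $P_i$. It is **single-peaked** if there is a peak $p\in X$ such that $x\,P_i\,y$ whenever $p\le x<y$ or $y<x\le p$. It is **single-dipped** if its reverse is single-peaked. Of any three alternatives, the middle one is never last in the first case and never first in the second.

Exactly two preferences are of both types: the **leftist** preference $\leftarrow$, under which smaller is better, and the **rightist** preference $\rightarrow$. We call them **monotone**. In the profile $R^S$, the members of $S$ are leftist and all others are rightist.

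For $D\subseteq N$, let $\mathcal R_D$ be the set of profiles in which the members of $D$ are single-dipped and the others single-peaked. The planner's information is a nonempty family $\mathcal D\subseteq2^N$, and the domain is
$$\mathcal R(\mathcal D)=\bigcup_{D\in\mathcal D}\mathcal R_D .$$
We write $\mathcal D_{=k}$ and $\mathcal D_{\le k}$ for the families of all sets of size exactly $k$ and at most $k$. A **rule** is a function $f:\mathcal R(\mathcal D)\to X$.

**Strategy-Proofness:** There are no $R,R'$ in the domain that differ only for one agent $i$ and satisfy $f(R')\,P_i\,f(R)$.

**Group Strategy-Proofness:** There are no $R,R'$ in the domain that agree outside a nonempty set $C$ and satisfy $f(R')\,P_i\,f(R)$ for each $i\in C$.

The next property applies to domains closed under permutations of the agents.

**Anonymity:** Permuting the agents' preferences does not change the outcome.

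A rule is **dictatorial** if some agent always obtains her best alternative in its range.

## 2 Preliminaries

### 2.1 Public types

For $\mathcal D=\{D\}$, Alcalde-Unzu et al. (2024) show that a strategy-proof rule works in two steps. The single-peaked agents preselect one alternative or two contiguous alternatives of the range, and a vote settles the latter case. Gallo (2024) shows that under type-anonymity the first step is a median and the second uses pairs of quotas, one quota for each type.

We need a description that does not refer to the agents' types, so that different sets $D$ can be compared. Proposition 2 restates the result of Alcalde-Unzu et al. in such a form, with a direct proof.

### 2.2 A decomposition into pairwise votes

Consider rankings of $\{1,\dots,m\}$. For $a<b$, an **$ab$-step** raises $a$ from just below $b$ to just above it. A **path** is a sequence of such steps from the rightist ranking to the leftist one, so it has exactly one $ab$-step for each pair. Let $e_a$ be the $a$-th unit vector, and let $N_{ab}(R)$ be the set of agents who rank $a$ above $b$.

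The following lemma is a variant of the decomposition of Gibbard (1977). Farace (2026) uses the same commuting-differences argument on restricted domains common to all agents.

**Lemma 1.** *Give each agent a path. Let $\varphi$ map the product of the paths to $\mathbb R^m$, so that every $ab$-step changes $\varphi$ by a nonnegative multiple of $e_a-e_b$. Then there are nondecreasing functions $g_{ab}:2^N\to\mathbb R$ with $g_{ab}(\emptyset)=0$ such that*
$$\varphi(R)=\varphi(R^\emptyset)+\sum_{a<b}g_{ab}(N_{ab}(R))\,(e_a-e_b).\tag{1}$$

*Proof.* Telescope in each agent's coordinate. This writes $\varphi(R)-\varphi(R^\emptyset)$ as a sum of mixed differences, one for each nonempty $T\subseteq N$ and each choice of a step preceding $R_i$ for every $i\in T$. Agents outside $T$ are held at the start of their paths.

Differences commute, so a mixed difference that involves an $ab$-step is a multiple of $e_a-e_b$. It therefore vanishes unless all its steps concern the same pair. In that case call it $c_{ab}(T)(e_a-e_b)$; it occurs in the sum exactly when $T\subseteq N_{ab}(R)$. Put $g_{ab}(S)=\sum_{\emptyset\ne T\subseteq S}c_{ab}(T)$. The increments of $g_{ab}$ are the multiples in the hypothesis, so they are nonnegative. $\square$

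## 3 Strategy-proof rules

### 3.1 Spaced median rules

**Example 1.** Let $n=5$, $X=[1,4]$ and $\mathcal D=\mathcal D_{\le2}$. Choose $1$ if five agents prefer $1$ to $2$. Failing that, choose $2$ if at least three prefer $2$ to $3$. Failing that, choose $3$ if at least one prefers $3$ to $4$, and otherwise choose $4$.

Suppose two agents are leftist, one is rightist, and two have dip $2$ and rank $4,3,1,2$ in this order. The outcome is $3$. If the first quota were four, the outcome would be $1$, and a single-dipped agent would obtain $3$ by reporting $\rightarrow$.

The manipulation arises because the altered quotas let two agents carry the outcome across $2$. We exclude this for every set of agents who might be single-dipped together.

**Definition 1.** A *location system* is a nonempty closed set $\Omega\subseteq X$ with a nonincreasing function $\gamma:2^N\to\Omega$ such that $\gamma(N)=\min\Omega$ and $\gamma(\emptyset)=\max\Omega$. It is *$D$-spaced* if, for each $S\subseteq N$, no point of $\Omega$ lies strictly between $\gamma(S\cup D)$ and $\gamma(S\setminus D)$.

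The values of $\gamma$ play the role of Moulin's fixed locations. Spacing says that for all $x<z$ in $\Omega$,
$$\gamma(S\cup D)\le x\ \Longrightarrow\ \gamma(S\setminus D)\le z.\tag{2}$$

For $x\in\Omega$ with $x<\max\Omega$, let $L_x(R)$ be the set of agents who prefer $x$ to the points of $\Omega$ immediately to its right. Formally, $i\in L_x(R)$ if there is $y\in\Omega$, $y>x$, with $x\,P_i\,z$ for all $z\in\Omega\cap(x,y]$. Put $L_{\max\Omega}(R)=N$.

If $x$ has a successor $x^+$ in $\Omega$, then $L_x(R)=\{i:x\,P_i\,x^+\}$. A single-peaked agent has a best point $p_i$ in $\Omega$, and she belongs to $L_x(R)$ if and only if $p_i\le x$.

**Definition 2.** A *spaced median rule* on $\mathcal R(\mathcal D)$ is a rule
$$f_{\Omega,\gamma}(R)=\min\{x\in\Omega:\gamma(L_x(R))\le x\},\tag{3}$$
where $(\Omega,\gamma)$ is $D$-spaced for each $D\in\mathcal D$.

Agent $i$ is **pivotal at $w$ via $S$** if $\gamma(S\cup\{i\})<w<\gamma(S)$.

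**Lemma 2.** *Let $(\Omega,\gamma)$ be $D$-spaced and let $f=f_{\Omega,\gamma}$.*

*(i) For $R\in\mathcal R_D$ the minimum in (3) exists. For $x\in\Omega$, we have $f(R)\le x$ if and only if $\gamma(L_x(R))\le x$.*

*(ii) If $i$ is pivotal at $w\in\Omega$ via $S$, then $i\notin D$. If she switches in $R^S$ to a preference with peak $w$, the outcome is $w$.*

*(iii) $f(R^S)=\gamma(S)$ for each $S$, and $f(\mathcal R_D)=\Omega$.*

*Proof.* (i) The set $E=\{x\in\Omega:\gamma(L_x)\le x\}$ contains $\max\Omega$. If $x\in E$ and $x<z\in\Omega$, then $L_x\setminus D\subseteq L_z$, so $z\in E$ by (2). Suppose $x=\inf E$ is not in $E$. Then there are $y<z$ in $E$ arbitrarily close to $x$ with $L_y\setminus D=L_x\setminus D$. By (2), $\gamma(L_x)\le\gamma(L_y\setminus D)\le z$. Letting $z$ decrease to $x$ gives $x\in E$, a contradiction.

(ii) If $i\in D$, then $w$ lies strictly between $\gamma(S\cup D)$ and $\gamma(S\setminus D)$, which spacing forbids. At the stated profile, $L_x=S$ for $x<w$ and $L_w=S\cup\{i\}$.

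(iii) The first claim follows from (3). If $w\in\Omega$ is not a value of $\gamma$, some agent is pivotal at $w$, and (ii) applies. $\square$

### 3.2 Homogeneous committee rules

**Example 2.** Three agents are known to have the same type, but the type is unknown. If they are single-peaked, take the median of their peaks. If they are single-dipped, let them choose between $\min X$ and $\max X$ by majority. In both cases the outcome is their Condorcet winner.

Call a nonempty set $K\subseteq N$ **homogeneous** if each $D\in\mathcal D$ contains it or is disjoint from it. Singletons are always homogeneous.

**Definition 3.** Let $K$ be homogeneous and let $\Omega\subseteq X$ be closed, with at least three elements. Let $W\subseteq2^K$ be closed under supersets in $K$, with $K\in W$ and $\emptyset\notin W$. For $x<y$ in $\Omega$, say that $x$ *beats* $y$ if $\{i\in K:x\,P_i\,y\}\in W$, and that $y$ beats $x$ otherwise. The *homogeneous committee rule* selects the point of $\Omega$ that beats all others.

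This point exists. If the members of $K$ are single-peaked, it is the least $x\in\Omega$ with $\{i\in K:p_i\le x\}\in W$. If they are single-dipped, each ranks an endpoint of $\Omega$ first in $\Omega$, and it is the winner between the two endpoints. When $K$ is a singleton, the rule is dictatorial.

### 3.3 The characterization

**Theorem 1.** *For every nonempty $\mathcal D\subseteq2^N$ and every rule $f$ on $\mathcal R(\mathcal D)$, these statements are equivalent:*

*(i) $f$ is strategy-proof.*

*(ii) $f$ is group strategy-proof.*

*(iii) $f$ is a spaced median rule or a homogeneous committee rule.*

The proof is in Section 6. Let $\nu(\mathcal D)$ be the least number of members of $\mathcal D$ that cover $N$, or $\infty$ if there is no cover. This is the Nakamura (1979) number of the family of possible sets of single-peaked agents.

**Corollary 1.** *Let $\nu=\nu(\mathcal D)$ be finite. Every spaced median rule has at most $\nu+1$ outcomes. If only singletons are homogeneous, a set $\Omega\subseteq X$ with at least two elements is the range of a non-dictatorial strategy-proof rule if and only if $|\Omega|\le\nu+1$.*

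*Proof.* Let $D_1,\dots,D_\nu\in\mathcal D$ cover $N$, and put $S_0=\emptyset$ and $S_t=S_{t-1}\cup D_t$. No point of $\Omega$ lies strictly between $\gamma(S_t)$ and $\gamma(S_{t-1})$. Hence $\Omega=\{\gamma(S_0),\dots,\gamma(S_\nu)\}$. With Theorem 1, this also proves necessity.

Conversely, let $\Omega=\{x_1<\dots<x_m\}$ with $2\le m\le\nu+1$. Put $\gamma(S)=x_j$ for the least $j<m$ such that $j-1$ members of $\mathcal D$ cover $N\setminus S$, and $\gamma(S)=x_m$ if there is no such $j$. Then $\gamma(N)=x_1$, $\gamma(\emptyset)=x_m$, and (2) holds for each $D\in\mathcal D$. The rule selects $x_1$ only if everyone prefers it to $x_2$, so it is not dictatorial. $\square$

For $\mathcal D=2^N$ we have $\nu=1$, which is the known impossibility. For $\mathcal D_{=k}$ and $\mathcal D_{\le k}$ we have $\nu=\lceil n/k\rceil$.

## 4 Strategy-proof and anonymous rules

Throughout this section, $1\le k\le n$.

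### 4.1 The characterization

Example 1 is an instance of the following family.

**Definition 4.** A *$k$-spaced quota rule* is given by points $x_1<\dots<x_m$ of $X$ and quotas $q_1,\dots,q_{m-1}\in\{1,\dots,n\}$ with
$$q_j-q_{j+1}\ge k\qquad(1\le j\le m-2).\tag{4}$$
It selects the first $x_j$ that at least $q_j$ agents prefer to $x_{j+1}$, and $x_m$ if there is none.

**Theorem 2.** *For a rule $f$ on $\mathcal R(\mathcal D_{=k})$ or on $\mathcal R(\mathcal D_{\le k})$, these statements are equivalent:*

*(i) $f$ is strategy-proof and anonymous.*

*(ii) $f$ is group strategy-proof and anonymous.*

*(iii) $f$ is a $k$-spaced quota rule.*

*Proof.* Take any spaced median rule on either domain. By Corollary 1 its range is a finite set $\{x_1<\dots<x_m\}$. For $j<m$ put
$$q_j=\min\{|S|:\gamma(S)\le x_j\}\in\{1,\dots,n\}.\tag{5}$$
Let $j\le m-2$ and let $S$ attain this minimum. Choose $D$ of size $k$ that contains $S$ or is contained in it. By (2), $\gamma(S\setminus D)\le x_{j+1}<\gamma(\emptyset)$. So $S\setminus D$ is nonempty, and (4) follows.

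Assume (i). If $\mathcal D=\{N\}$, then $f$ is a spaced median rule by Proposition 2 below. In all other cases only singletons are homogeneous, so no committee rule is anonymous, and Theorem 1 gives the same conclusion. Since $\gamma(S)=f(R^S)$ depends only on $|S|$, the rule is the quota rule with quotas (5).

Assume (iii). Put $q_m=0$, and let $\gamma(S)=x_j$ for the least $j$ with $|S|\ge q_j$. Condition (4) implies (2) whenever $|D|\le k$, so Theorem 1 gives (ii). Clearly (ii) implies (i). $\square$

In Moulin's terms, every interior point of the range must carry at least $k$ of the $n+1$ fixed locations. In Gallo's terms, the two components of each double-quota for $(x_j,x_{j+1})$ must add up to the same number $q_j$.

Allowing the exceptional agents to have arbitrary preferences costs nothing further.

**Corollary 2.** *Theorem 2 also holds on the domain of all profiles of linear orders in which at most $k$ agents are not single-peaked.*

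*Proof.* By Proposition 1 below, $k$-spaced quota rules are group strategy-proof on this domain. A strategy-proof and anonymous $f$ agrees with such a rule $f^*$ on $\mathcal R(\mathcal D_{\le k})$. We show $f(R)=f^*(R)$ by induction on the number of agents who are not single-peaked.

Let $i$ be one of them. Under either rule, she can obtain $x$ against $R_{-i}$ if and only if she obtains it by reporting a single-peaked preference with peak $x$. By induction, she has the same options under both rules, and both select her best option. $\square$

### 4.2 The cost of not knowing the types

Let $X=[0,1]$ and $\mathcal D=\mathcal D_{\le k}$. A **situation** consists of a set $D\in\mathcal D$, locations $z_i\in[0,1]$, and a profile $R\in\mathcal R_D$. Agent $i$ has utility $|x-z_i|$ if $i\in D$ and $-|x-z_i|$ otherwise, and $R_i$ follows this utility, with ties broken in any way. Let $U(x)$ be the average utility. The **loss** of $f$ is the supremum of $\max_xU(x)-U(f(R))$ over all situations.

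If $D$ were public, a median of the single-peaked agents' peaks would have loss at most $k/n$.

**Theorem 3.** *Let $X=[0,1]$ and $\varepsilon=k/n$. Every strategy-proof rule on $\mathcal R(\mathcal D_{\le k})$, anonymous or not, has loss at least*
$$\sqrt{\varepsilon/(2\pi)}-3\varepsilon,$$
*even over the situations with $D=\emptyset$. Some $k$-spaced quota rule has loss at most $\sqrt{\varepsilon/(2\pi)}+C\varepsilon$, where $C$ is an absolute constant.*

*Proof.* For points and quotas as in Definition 4, put
$$y_j=\frac{x_j+x_{j+1}}2,\qquad h_j=\frac{x_{j+1}-x_j}2,\qquad\beta_j=\frac{2q_j-1}n-1.$$
Then $|\beta_j|<1$ and $\beta_j-\beta_{j+1}\ge2\varepsilon$. Write $[t]_+=\max\{t,0\}$, and let $\rho$ be the largest of the numbers
$$x_1,\qquad1-x_m,\qquad h_j+[\beta_j]_+\,y_j,\qquad h_j+[-\beta_j]_+\,(1-y_j).$$

*Step 1: the loss is at least $\rho-1/n$.* First consider a dictatorship whose least outcome is $u$. Placing everyone at $0$ gives loss $u$, and moving all but the dictator to $1$ gives loss $(1-2/n)(1-u)$. Its loss is thus at least $1/2-1/n$, which exceeds the bound in the theorem.

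By Theorem 1, every other strategy-proof rule is a spaced median rule. Define its quotas by (5). Placing everyone at $0$, or everyone at $1$, gives loss at least $x_1$, or $1-x_m$.

Next place $q_j-1$ agents at $0$ and the rest at $y_j$, preferring $x_{j+1}$ to $x_j$. The outcome is at least $x_{j+1}$, so it is worse than $y_j$ by at least $h_j$. Moreover, $U(0)-U(y_j)=(\beta_j-1/n)y_j$.

Finally, place a set attaining (5) at $y_j$, preferring $x_j$ to $x_{j+1}$, and the rest at $1$. The outcome is at most $x_j$, and $U(1)-U(y_j)=(-\beta_j-1/n)(1-y_j)$. Together these situations give loss at least $\rho-1/n$.

*Step 2: a lower bound on $\rho$.* Let $J$ be the number of $j$ with $\beta_j\ge0$. If $x_{J+1}\ge1/2$, put $u_t=x_{J+1-t}$. Otherwise put $u_t=1-x_{J+1+t}$. In both cases we get $u_0>\dots>u_T$ with $u_0\ge1/2$, $u_T\le\rho$, and
$$(1+b_t)u_t-(1-b_t)u_{t+1}\le2\rho\qquad(0\le t<T),\tag{6}$$
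where $b_t=2\varepsilon t<1$. With $c_t=\prod_{s<t}\frac{1-b_s}{1+b_s}$, inequality (6) reads
$$c_tu_t-c_{t+1}u_{t+1}\le\frac{2\rho\,c_t}{1+b_t}.\tag{7}$$
Since $\frac{1-b}{1+b}\le e^{-2b}$, we have $c_t\le e^{-2\varepsilon t(t-1)}$. Hence
$$\sum_{t<T}c_t\le2+\int_0^\infty e^{-2\varepsilon s^2}ds=2+\sqrt{\pi/(8\varepsilon)}.$$
Summing (7) gives $1/2\le\rho\,(5+\sqrt{\pi/(2\varepsilon)})$, and so $\rho\ge\sqrt{\varepsilon/(2\pi)}-2\varepsilon$. As $1/n\le\varepsilon$, the lower bound follows.

*Step 3: a $k$-spaced quota rule has loss at most $\rho+2\varepsilon$.* The function $U$ is $1$-Lipschitz. So if the outcome is $x_1$, no point to its left gains more than $x_1$.

If the outcome is $x_{j+1}$, at least $n-k-q_j+1$ agents outside $D$ are located at or to the right of $y_j$. The slope of $U$ on $[0,y_j]$ is then at least $-\beta_j-2\varepsilon$. So no point to the left of the outcome gains more than $h_j+([\beta_j]_++2\varepsilon)y_j$. Points to the right are treated symmetrically.

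*Step 4: a rule with small $\rho$.* Losses never exceed $1$, so we may assume that $\varepsilon$ is below a small absolute constant. Now let $T=\lfloor1/(4\varepsilon)\rfloor$ and $b_t=2\varepsilon(t+1)\le1/2$ for $0\le t<T$, with $c_t$ defined from these $b_t$. Put
$$v_T=0,\qquad v_t=\frac{2+(1-b_t)v_{t+1}}{1+b_t}.$$
Since $v_t$ is a proper convex combination of $1/b_t$ and $v_{t+1}$, backward induction gives $v_{t+1}<v_t<1/b_t$. Let $\rho^*=1/(2v_0)$ and $u_t=\rho^*v_t$. Then $1/2=u_0>\dots>u_T=0$, and (6) holds with equality for $\rho^*$.

Take the points $u_t$ and $1-u_t$ as the range, and let $q=\lceil(n+k+1)/2\rceil$. Give the pair $(u_{t+1},u_t)$ the quota $q+kt$, and its mirror image the quota $n+1-q-kt$. The first pair has $\beta\in(0,b_t]$ and the second has the opposite value, so all quotas lie in $\{1,\dots,n\}$. They satisfy (4), and $\rho\le\rho^*$.

By (7) with equality, $v_0/2=\sum_{t<T}c_t/(1+b_t)$. For $0\le b\le1/2$ we have $\frac{1-b}{1+b}\ge e^{-2b-b^3}$ and $\frac1{1+b}\ge e^{-b}$. Writing $\tau=t+1$, the $t$-th term is therefore at least $e^{-2\varepsilon\tau^2}(1-2\varepsilon^3\tau^4)$. Since $4\varepsilon\tau>1$ for $\tau>T$,
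$$\frac{v_0}2\ \ge\ \sum_{\tau\ge1}e^{-2\varepsilon\tau^2}\bigl(1-2\varepsilon^3\tau^4-4\varepsilon\tau\bigr)\ \ge\ \sqrt{\frac\pi{8\varepsilon}}-O(1).$$
The last inequality compares each of the three sums with the corresponding integral. Thus $\rho^*\le\sqrt{\varepsilon/(2\pi)}+O(\varepsilon)$, and Step 3 completes the proof. $\square$

## 5 Random rules

Let $X=\{1,\dots,m\}$. A **random rule** $\varphi$ assigns a lottery to each profile. It is strategy-proof if no misreport within the domain raises the probability of an upper contour set of the agent's true preference. It is **unanimous** if an alternative that everyone ranks first has probability one.

On the single-peaked domain, such rules were characterized by Ehlers et al. (2002), and they are lotteries over deterministic rules (Peters et al., 2014; Pycia and Ünver, 2015). That is the case $\mathcal D=\{\emptyset\}$ of the next result.

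**Theorem 4.** *Let $X$ be finite and $\mathcal D$ closed under subsets. A random rule on $\mathcal R(\mathcal D)$ is unanimous and strategy-proof if and only if it is a lottery over dictatorships and spaced median rules, all with range $X$. In particular, if $|X|>\nu(\mathcal D)+1$, every such rule is a random dictatorship.*

*Proof.* Such lotteries have both properties. For the converse, let $G_j(S)$ be the probability of $\{1,\dots,j\}$ at $R^S$.

Every single-peaked ranking lies on a path of single-peaked rankings. Indeed, if the peak is $p>1$, raising $p-1$ by one place is a step that preserves single-peakedness, and the symmetric operation leads back to $\rightarrow$. Every alternative is the peak somewhere on such a path. By reversal, the same holds for single-dipped rankings and dips.

Fix one path of each type for each agent. The two rankings joined by an $ab$-step share all upper contour sets but one, so strategy-proofness gives the hypothesis of Lemma 1. For each $D\in\mathcal D$ we obtain functions $g^D_{ab}$, with $\varphi(R^\emptyset)=e_m$. Call a pair **long** if $b>a+1$.

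For $j<m$, unanimity at $j$ gives $\sum_{b>j}g^\emptyset_{jb}(N)=1$, and unanimity at $1$ gives $\sum_{a\le j<b}g^\emptyset_{ab}(N)=1$. So $g^\emptyset_{ab}=0$ for long pairs. The increments of $g^D_{ab}$ in an agent outside $D$ can be read at profiles where everyone else is monotone, so they equal those of $g^\emptyset_{ab}$. For long pairs, $g^D_{ab}(S)$ therefore depends only on $S\cap D$.

Let all members of $D$ have dip $z$, where $1<z<m$, and let the others be all rightist or all leftist. The probability of $z$ is nonnegative at these two profiles and zero at $R^\emptyset$ and $R^N$. By (1),
$$g^D_{az}(D)=0\quad(a<z),\qquad g^D_{zb}(N\setminus D)=g^D_{zb}(N)\quad(b>z).\tag{8}$$
So $g^D_{ab}$ vanishes for every long pair except $(1,m)$, and
$$G_j(S)=g^D_{j,j+1}(S)+g^D_{1m}(S\cap D).\tag{9}$$

For $j=1$, (8) and (9) give $g^D_{1m}(T)=G_1(T)$ whenever $T\subseteq D$. For $j=m-1$ and $i\in D$, they then give
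$$G_1(D)-G_1(D\setminus\{i\})=1-G_{m-1}(N\setminus\{i\})=:\lambda_i\ge0.$$
Put $\lambda_i=0$ for agents in no member of $\mathcal D$, and $\lambda(S)=\sum_{i\in S}\lambda_i$. Since $\mathcal D$ is closed under subsets, $g^D_{1m}(S)=\lambda(S\cap D)$.

Let $H_j=G_j-\lambda$. Applying (9) to the singletons in $\mathcal D$ shows that $H_j$ is nondecreasing. It runs from $0$ to $\mu=1-\lambda(N)$. Substituting in (1),
$$\varphi(R)=\sum_i\lambda_i\,e_{\operatorname{top}(R_i)}+\mu e_m+\sum_{j<m}H_j(N_{j,j+1}(R))\,(e_j-e_{j+1}).\tag{10}$$
The coefficients depend neither on $D$ nor on the paths, so (10) holds on the whole domain.

Finally, let the members of $D$ have dip $j+1<m$, those of $S\setminus D$ be leftist, and the rest be rightist. Nobody ranks $j+1$ first, so (10) gives $H_j(S\cup D)\le H_{j+1}(S\setminus D)$. Put $H_m\equiv\mu$ and, for $0<\theta\le\mu$,
$$\gamma_\theta(S)=\min\{j:H_j(S)\ge\theta\}.$$
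Each $(X,\gamma_\theta)$ is $D$-spaced for all $D\in\mathcal D$. By Lemma 2(i), the last two terms of (10) add up to $\int_0^\mu e_{f_{X,\gamma_\theta}(R)}\,d\theta$. This is the required lottery. The final claim follows from Corollary 1. $\square$

## 6 The proof of the general characterization

In Theorem 1, (ii) clearly implies (i). We show that (iii) implies (ii), and then prove in two steps that (i) implies (iii).

### 6.1 Group strategy-proofness

Suppose a committee rule selects $y$ at $R$ and all members of $C$ prefer $x$ to $y$. No report of theirs enlarges the support of $x$ against $y$. So $y$ still beats $x$, and $x$ is not selected.

For spaced median rules we prove more. When $\Omega$ is finite, the next proposition shows that the planner may accept all ballots, including those inconsistent with $\mathcal D$.

**Proposition 1.** *Let $(\Omega,\gamma)$ be $D$-spaced. Let $R,R'$ be any profiles of linear orders at which the minimum in (3) exists, and suppose they agree outside a nonempty set $C$. If the agents outside $D$ are single-peaked at $R$, then some $i\in C$ has $f_{\Omega,\gamma}(R)\,R_i\,f_{\Omega,\gamma}(R')$.*

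*Proof.* Let $y$ and $x$ be the outcomes at $R$ and $R'$. Suppose $x\,P_i\,y$ for all $i\in C$.

*Case $x<y$.* Put $S=L_x(R')$, so $\gamma(S)\le x$. If $y=x^+$, then $S\subseteq L_x(R)$, so the outcome at $R$ is at most $x$, a contradiction. Otherwise, note that each $i\in S\setminus D$ has $p_i<y$ at $R$, whether or not she is in $C$. Choose $z\in\Omega\cap(x,y)$ at least as large as all these peaks. By (2), $\gamma(L_z(R))\le\gamma(S\setminus D)\le z<y$, a contradiction.

*Case $x>y$.* Put $S=L_y(R)$, so $\gamma(S)\le y$. If $x=y^+$, then $S\cap C=\emptyset$ and $S\subseteq L_y(R')$, so the outcome at $R'$ is at most $y$, a contradiction. Otherwise, take $z\in\Omega\cap(y,x)$. The members of $S\setminus D$ prefer $y$ to $x$, so they lie outside $C$ and belong to $L_z(R')$. By (2), $\gamma(L_z(R'))\le z<x$, a contradiction. $\square$

### 6.2 First step: a fixed set of single-dipped agents

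**Proposition 2.** *Let $f:\mathcal R_D\to X$ be strategy-proof with range $\Omega$, and put $\gamma(S)=f(R^S)$. Then $(\Omega,\gamma)$ is a $D$-spaced location system and $f=f_{\Omega,\gamma}$.*

*Proof.* Let $A=N\setminus D$. Let $Q_w^-$ be the single-peaked preference that ranks $w$ first, then everything to its left, then everything to its right. Let $Q_w^+$ be its counterpart with the two sides exchanged. Strategy-proofness gives three facts.

- (a) $f(\leftarrow,R_{-i})\le f(R)\le f(\rightarrow,R_{-i})$.
- (b) If $i\in D$, one of these is an equality, since she never ranks the middle of three points first.
- (c) If $f(R)=w$ and $i\in A$ switches to a preference with peak $w$, the outcome remains $w$.

*Step 1: $(\Omega,\gamma)$ is a location system.* By (a), $\gamma$ is nonincreasing, $\gamma(N)=\min\Omega$ and $\gamma(\emptyset)=\max\Omega$.

To see that $\Omega$ is closed, let $w_t\in\Omega$ increase to $w$. By (b), after passing to a subsequence, all $w_t$ are selected with the same monotone reports of $D$. Switch the members of $A$ one at a time to $Q_w^-$. Each switch weakly improves the outcome according to $Q_w^-$. The final outcome does not depend on $t$ and lies in every interval $[w_t,w]$, so it is $w$. Decreasing sequences are treated symmetrically.

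*Step 2: the system is $D$-spaced.* Fix $w\in\Omega$ with $\min\Omega<w<\max\Omega$. Divide $X$ into the blocks $1=\{x<w\}$, $2=\{w\}$ and $3=\{x>w\}$. Restrict each agent to four preferences of her type that rank the blocks as follows:
$$A:\quad321,\ 231,\ 213,\ 123;\qquad\qquad D:\quad321,\ 312,\ 132,\ 123.$$
Each list is a path from $\rightarrow$ to $\leftarrow$, and its middle terms for $A$ are $Q_w^+$ and $Q_w^-$. Let $\varphi(R)$ be the unit vector of the block containing $f(R)$. Each agent obtains her best attainable block, so Lemma 1 applies:
$$\varphi_1=g_{12}(N_{12})+g_{13}(N_{13}),\quad\varphi_2=g_{23}(N_{23})-g_{12}(N_{12}),\quad\varphi_3=1-g_{13}(N_{13})-g_{23}(N_{23}).$$
By (b) and (c), $w$ is selected at one of these profiles, so $g_{23}(N)\ge1$. Since $\varphi_3(R^N)=0$, it follows that $g_{13}=0$. Thus $\varphi_1$ depends only on $N_{12}$, and $\varphi_3$ only on $N_{23}$. Comparing with monotone profiles gives, on this subdomain,
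$$f(R)<w\iff\gamma(N_{12}(R))<w,\qquad f(R)\le w\iff\gamma(N_{23}(R))\le w.\tag{11}$$
Let $D$ report $132$, let $S\setminus D$ be leftist, and let the rest be rightist. Then $N_{12}=S\cup D$ and $N_{23}=S\setminus D$. By (11), $\gamma(S\cup D)<w$ implies $\gamma(S\setminus D)\le w$. This is spacing.

*Step 3: if $x\in\Omega$ and $\gamma(L_x(R))\le x$, then $f(R)\le x$.* We may assume $x<\max\Omega$. Let $S\subseteq L_x(R)$ satisfy $\gamma(S)\le x$. Let $\hat R$ be the profile in which $S\cap A$ reports $Q_x^+$, $S\cap D$ is leftist, and the rest are rightist. Then $f(\hat R)\le x$. This follows from (11) if $x>\min\Omega$, and from (c) applied to $R^S$ if $x=\min\Omega$.

Suppose $f(R)>x$, and pass from $R$ to $\hat R$ one agent at a time. By (a), switching an agent outside $S$ keeps the outcome above $x$. So does switching $i\in S\cap A$. If the new outcome were $x$, she would gain by the switch, because $p_i\le x$. If it were below $x$, then with preference $Q_x^+$ she would gain by switching back. When $S\subseteq A$ this is already a contradiction, so for every $z\in\Omega$,
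$$\gamma(L_z(R)\setminus D)\le z\ \Longrightarrow\ f(R)\le z.\tag{12}$$

Now take $S=L_x(R)$. By (2) and (12), $f(R)\le z$ for every $z\in\Omega$ above $x$. So $f(R)>x$ forces $f(R)=x^+$. Each member of $S\cap D$ prefers $x$, and hence everything to its left, to $x^+$. Switching these agents first therefore leaves the outcome at $x^+$. Switching the others as before gives $f(\hat R)>x$, a contradiction.

*Step 4: if $x\in\Omega$ and $\gamma(L_x(R))>x$, then $f(R)>x$.* Define $M_z(R)$ like $L_z(R)$, with left and right exchanged. The mirror image of Step 3 says that $\gamma(N\setminus M_z)\ge z$ implies $f(R)\ge z$. If $x$ has a successor, take $z=x^+$, for which $N\setminus M_z=L_x$.

Otherwise, (2) gives $\gamma(L_x\cup D)>x$. Choose $z\in\Omega$ with $x<z\le\gamma(L_x\cup D)$ and $z\le p_i$ for all $i\in A\setminus L_x$. Then $N\setminus M_z\subseteq L_x\cup D$, so $f(R)\ge z>x$.

Steps 3 and 4 give (3). $\square$

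### 6.3 Second step: comparing the possible sets

Let $f$ be strategy-proof on $\mathcal R(\mathcal D)$. The monotone profiles belong to every $\mathcal R_D$. Proposition 2 therefore gives a single function $\gamma$ such that $f=f_{\Omega_D,\gamma}$ on each $\mathcal R_D$, where $\Omega_D=f(\mathcal R_D)$ and $(\Omega_D,\gamma)$ is $D$-spaced. Let $\Gamma$ be the set of values of $\gamma$, and let $\Omega=\bigcup_D\Omega_D$, which is closed.

Take $w\in\Omega\setminus\Gamma$, say $w\in\Omega_E$. Let $K_w$ be the nonempty set of agents pivotal at $w$. Whether $\gamma(S)<w$ depends only on $S\cap K_w$. We claim that for each $D\in\mathcal D$,
$$K_w\not\subseteq D\ \Longrightarrow\ w\in\Omega_D\ \Longrightarrow\ K_w\cap D=\emptyset.\tag{13}$$
The second implication is Lemma 2(ii). For the first, take $i\in K_w\setminus D$. Applying Lemma 2(ii) to $E$ gives a profile with outcome $w$ in which $i$ is single-peaked and everyone else is monotone. This profile also belongs to $\mathcal R_D$. In particular, (13) shows that $K_w$ is homogeneous.

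If all the sets $\Omega_D$ coincide, $f$ is a spaced median rule. Otherwise, take $D\in\mathcal D$ and $w\in\Omega\setminus\Omega_D$. Then $w\notin\Gamma$, and $K_w\subseteq D$ by (13). Let $u<w<v$ be the neighbours of $w$ in $\Gamma$. For every $S$,
$$\gamma(S\cup D)\le u<v\le\gamma(S\setminus D).$$
Since $u,v\in\Omega_D$, spacing makes both outer inequalities equalities. Hence $\Gamma=\{u,v\}$.

It follows that every point of $\Omega\setminus\{u,v\}$ has the same set $K$ of pivotal agents. By (13), for each $E\in\mathcal D$, either $K\cap E=\emptyset$ and $\Omega_E=\Omega$, or $K\subseteq E$ and $\Omega_E=\{u,v\}$.

Put $W=\{S\subseteq K:\gamma(S)=u\}$. In the first case, (3) selects the least $x\in\Omega$ with $\{i\in K:p_i\le x\}\in W$. In the second, it selects $u$ if $\{i\in K:u\,P_i\,v\}\in W$, and $v$ otherwise. So $f$ is the homogeneous committee rule given by $K$, $\Omega$ and $W$. This proves Theorem 1. $\square$

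## 7 Concluding Remarks

Classical anonymity is compatible with strategy-proofness in a society with both types. When at most $k$ unidentified agents are single-dipped, quotas must be $k$ votes apart. A planner must then trade a coarse set of sites against quotas far from a simple majority, and on the unit interval the best compromise loses $\sqrt{k/(2\pi n)}+O(k/n)$.

Our argument compares the sets in $\mathcal D$ through the two monotone preferences, so the endpoints of $X$ matter. On the whole real line no preference is of both types, and an exact count leaves no room for one agent to misreport her type.

Theorem 3 concerns deterministic rules that are strategy-proof for all single-peaked and single-dipped preferences. We leave open how much the loss falls if incentives are required only for distance-based preferences, or if non-unanimous random rules are allowed.
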